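\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Exact Exponential Cost of Linear Convergence for Functions Between Two Parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Exponential Cost of Linear Convergence}
\institute{}
\maketitle

\begin{abstract}
A non-convex function on $\R^d$ may oscillate freely and still stay between two parabolas with a common vertex and curvatures $\mu<L$. Bazarova, Beznosikov and Gasnikov minimized such functions at a linear rate, using at least $(dL/\mu)^{d/2}$ values per iteration. We show that, up to a factor polynomial in $d$ and $\log(L/\mu)$, the oracle complexity of the problem is
\[
\Big(\frac{L+\mu}{2\sqrt{L\mu}}\Big)^{d}\log\frac1\varepsilon .
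\]
The upper bound is attained by a deterministic method that only compares values. The lower bound holds for randomized methods that see derivatives of all orders. On a cube, the same quantity governs the best limiting rate, and polynomially many calls per halving of the error suffice exactly when $L/\mu=1+O(\sqrt{\log d/d})$. We also treat general quadratic bounds and general norms, and we find the exponential growth rate of the competitive ratio for Euclidean search with distance predictions.
\end{abstract}

\section{Introduction}

A function with many local minima can be minimized globally if its overall shape points towards the solution. Bazarova, Beznosikov and Gasnikov \cite{BBG} studied a simple model of such a shape. The problem is to minimize $f$ on a set $C$, given only that
\begin{equation}\label{good}
\frac{\mu}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{L}{2}\|x-x^*\|^2\qquad\text{for all }x\in C .
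\end{equation}
The norm is Euclidean, the constants $0<\mu<L$ are known, and $x^*\in C$ and $f(x^*)$ are not. As in \cite{BBG}, we call these functions ``good''. The set $C$ is either $\R^d$ or a cube $\prod_i[l_i,u_i]$, whose edges may differ in length. Throughout,
\[
\gamma=\sqrt{\frac L\mu},\qquad \theta=\frac{L-\mu}{L+\mu},\qquad
\Gamma=\frac{L+\mu}{2\sqrt{L\mu}}=\frac1{\sqrt{1-\theta^2}},\qquad \lambda=\ln(4d\gamma).
\]
Thus $\theta$ is the relative size of the oscillations around the middle parabola, and $\Gamma$ is the ratio of the arithmetic and geometric means of $L$ and $\mu$.

The method {\tt Multi BBS} of \cite{BBG} halves the error with about $(2\gamma\sqrt d)^d$ function values. For ``very good'' functions, meaning $\theta\le1/(8(d-1))$, the method {\tt Direction BBS} needs $O(d)$ values. This leaves open what linear convergence really costs, and where the cost changes from polynomial to exponential.

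\textbf{In the first part} of the paper (Sections \ref{sec:good} and \ref{sec:cube}) we answer these two questions. \textbf{In the second part} (Section \ref{sec:other}) we replace the parabolas by other known shapes, a direction proposed at the end of \cite{BBG}.

\subsection{Our contribution and related works}

Let $C=\R^d$, and let a point $x_0$ with $\|x_0-x^*\|\le R$ be given. Denote by $N(\varepsilon)$ the least number of function values with which a randomized method can find, for every ``good'' $f$, a point within $\varepsilon$ of $x^*$ with probability $2/3$.

\begin{theorem}\label{main}
If $\Gamma^d\ge12$ and $\varepsilon\le R/(16d\gamma)$, then
\[
\frac{1}{192\,\lambda}\;\Gamma^d\ln\frac R\varepsilon\;\le\;N(\varepsilon)\;\le\;1300\,d^2\lambda\;\Gamma^d\ln\frac R\varepsilon .
\]
The upper bound also holds if $\Gamma^d<12$, and is attained by a deterministic method that only compares values. The lower bound holds even if $f$ is infinitely differentiable away from $x^*$ and each call returns all its derivatives.
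\end{theorem}

For example, if $L=2\mu$ and $d=100$, then $(\gamma\sqrt d)^d\approx10^{115}$ and $\gamma^d\approx10^{15}$, while $\Gamma^d\approx361$. We count oracle calls only. The arithmetic work of the method is much larger.

In Section \ref{sec:cube} the queries must stay in a cube. The same rate is then reached after a start-up phase whose length does not depend on $\varepsilon$. The cost $O(d)$ of {\tt Direction BBS} remains available up to $\theta=d^{-1/2}$, and polynomial cost ends at $\theta\asymp\sqrt{\log d/d}$.

Condition \eqref{good} is also known as two-sided quadratic growth \cite{GGGM}. It is a case of near-optimality dimension zero \cite{Munos}, and a Euclidean net in place of a grid gives $(O(\gamma))^d$ values per halving. Cabello and Giannopoulos \cite{CG} study the same class with $f(x^*)$ known, and charge for the length of the search path. They prove an upper bound of $(10\gamma)^{d+1}$ and, for $\gamma\ge4$, a lower bound of roughly $(\gamma/4)^{d-1}$. Bounds of this kind differ by a factor exponential in $d$, and do not decide whether a moderate ratio $L/\mu$ is hard. Corollary \ref{cor:path} shows that the correct base in their model is also $\Gamma$.

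Small oscillations have been studied as noise on a convex function. Belloni et al.\ \cite{BLNR} tolerate a relative level of order $1/d$, including noise that decays towards the optimum. The scale $d^{-1/2}$ appears in the work of Singer and Vondr\'ak \cite{SV}, Li and Risteski \cite{LR}, and Pasechnyuk-Vilensky et al.\ \cite{PPTG}. Their lower bounds hide a random direction behind a radial function. Our lower bound uses this device and repeats it on nested balls, in the manner of \cite{NY}.

The main new step is the upper bound, which shows that this device is optimal for every ratio $L/\mu$. Our method removes a fixed fraction of the candidates at each step, as in generalized binary search \cite{Nowak}. Such a step exists by Lemma \ref{heavy}, which finds two well separated balls of large mass in an arbitrary measure. The lemma is related to ring separators \cite{HM}. As far as we know, it was not previously available with the sharp base of the exponent.

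\section{``Good'' functions}\label{sec:good}

\subsection{Method intuition on a segment}

Let $x^*\in[-1,1]$ and compare $f(1)$ with $f(-1)$. If $x^*>(\gamma-1)/(\gamma+1)$, then $x^*$ is more than $\gamma$ times closer to $1$ than to $-1$, and \eqref{good} forces $f(1)<f(-1)$. The same holds at the other end. Hence one comparison always excludes one of the two end pieces.

In $\R^d$ the end pieces become balls of Apollonius. Expanding the squares gives
\begin{equation}\label{apol}
\mu\|v+\theta z\|^2-L\|v-\theta z\|^2=(L-\mu)\big((1-\theta^2)\|z\|^2-\|v-z\|^2\big).
\end{equation}
Taking $v=x^*-m$ in \eqref{apol} and using \eqref{good}, we obtain the following.

\begin{lemma}\label{compare}
If $\|x^*-(m+z)\|<\|z\|/\Gamma$, then $f(m+\theta z)<f(m-\theta z)$.
\end{lemma}

So if two balls of radius $r$ have centers more than $2\Gamma r$ apart, one comparison excludes one of them. We do not choose which one, so both must contain many candidates. This is easy to arrange while the candidates fill a ball. After many steps, however, the remaining set is neither convex nor symmetric. We show that the ball is essentially the worst case.

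\subsection{Theoretical convergence in $\R^d$}

We state the method in a form that can be reused in Section \ref{sec:other}. Let $\|\cdot\|$ be any norm, $B(y,r)$ its closed balls, and $\omega=\vol B(0,1)$. Let $|\cdot|\le\|\cdot\|$ be a second norm, with unit ball of volume $V\omega$. Suppose that for some $\gamma\ge1$ and some linear map $\Theta$,
\begin{align}
f(x)\le f(y)&\ \Longrightarrow\ \|x-x^*\|\le\gamma\|y-x^*\|,\label{U1}\\
\|x^*-(m+z)\|<|z|&\ \Longrightarrow\ f(m+\Theta z)<f(m-\Theta z).\label{U2}
\end{align}
By \eqref{good} and Lemma \ref{compare}, ``good'' functions satisfy these conditions with
\begin{equation}\label{euclid}
|z|=\|z\|/\Gamma,\qquad \Theta=\theta I,\qquad V=\Gamma^d .
\end{equation}

\begin{lemma}\label{heavy}
Let $\pi$ be a probability measure on $B(c,R)$ and let $0<r_0\le R$. Put $J=\lceil3d\ln(4dR/r_0)\rceil$ and $p=1/(15JV)$. At least one of the following holds.
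\begin{enumerate}
\item[(a)] There is a point $y$ with $\pi(B(y,r_0))\ge p$.
\item[(b)] There are $m,z\in\R^d$ and $r\in[r_0,8dR]$ such that $|z|>(1+1/d)r$ and each of the balls $B(m\pm z,r)$ has mass at least $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that both fail. We inflate a random ball and look at the moment when its mass reaches $p$. Write $g(y,r)=\pi(B(y,r))$ and
\[
r_j=\Big(1+\frac1{2d}\Big)^jr_0,\qquad s_j=2r_{j+1}-r_j=\Big(1+\frac1d\Big)r_j .
\]
Let $j_*$ be the first index with $r_{j_*}\ge4dR$. Since $\ln(1+1/(2d))\ge1/(3d)$, we have $j_*\le J$. Also $r_0\le s_j\le8dR$ for $j<j_*$.

Let $W\sim\pi$, let $U$ be independent of $W$ and uniform in $B(0,1)$, and put $Y_j=W+r_jU$. The density of $Y_j$ at $y$ equals
\begin{equation}\label{density}
g(y,r_j)/(\omega r_j^d).
\end{equation}
Since (a) fails, $g(Y_0,r_0)<p$. With probability $(1-1/(2d))^d\ge1/2$ we have $\|U\|\le1-1/(2d)$. In that case $B(Y_{j_*},r_{j_*})\supset B(W,2R)$, so $g(Y_{j_*},r_{j_*})=1$. Moreover, $B(Y_{j+1},r_{j+1})\subset B(Y_j,s_j)$ for every $j$. Hence, with probability at least $1/2$, one of the events
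\[
E_j=\{g(Y_j,r_j)<p\le g(Y_j,s_j)\},\qquad 0\le j<j_*,
\]
occurs.

Consider the compact set $S_j=\{y:\ g(y,s_j)\ge p\}$. Since (b) fails, every $z\in\frac12(S_j-S_j)$ satisfies $|z|\le(1+1/d)s_j$. The Brunn--Minkowski inequality \cite{Gardner} gives $\vol S\le\vol\frac12(S-S)$ for compact $S$. Therefore
\[
\vol S_j\le V\omega\,(1+1/d)^{2d}r_j^d\le e^2V\omega r_j^d .
\]
On $E_j$, the point $Y_j$ lies in the part of $S_j$ where the density \eqref{density} is less than $p/(\omega r_j^d)$. So $\PP(E_j)\le e^2pV$. Summing over $j$ gives $1/2\le e^2JpV=e^2/15$, which is false. \qed
\end{proof}

\begin{algorithm}[H]
\caption{{\tt Two-Ball Search}}\label{alg1}
\begin{algorithmic}
\State {\bf Input:} accuracy $\varepsilon$, a point $c$ and a radius $R$ with $x^*\in B(c,R)$.
\While{$R>\varepsilon$}
\State $r_0:=R/(4d\gamma^2)$, \ $c':=c$, \ $X:=$ a maximal $(r_0/d)$-separated subset of $B(c,R)$.
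\While{$X\neq\emptyset$}
\State Apply Lemma \ref{heavy} to the uniform measure on $X$.
\If{(a) holds}
\State Delete $B(y,r_0)$ from $X$. If $f(y)<f(c')$, set $c':=y$.
\ElsIf{$f(m+\Theta z)<f(m-\Theta z)$}
\State Delete $B(m-z,r)$ from $X$.
\Else
\State Delete $B(m+z,r)$ from $X$.
\EndIf
\EndWhile
\State $c:=c'$, \ $R:=R/(2d\gamma)$.
\EndWhile
\State {\bf Output:} $c$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Under \eqref{U1} and \eqref{U2}, each outer iteration of {\tt Two-Ball Search} preserves the inclusion $x^*\in B(c,R)$ and makes at most $211\,d^2\lambda^2V$ comparisons, where $\lambda=\ln(4d\gamma)$.
\end{theorem}

\begin{proof}
Some point $u$ of the initial set $X$ is within $r_0/d$ of $x^*$. Suppose that case (b) is used and $u\in B(m+z,r)$. Then
\[
\|x^*-(m+z)\|\le r+r_0/d\le(1+1/d)r<|z| .
\]
By \eqref{U2}, the method deletes $B(m-z,r)$. This ball does not contain $u$, because $\|z\|\ge|z|>r$. The case $u\in B(m-z,r)$ is symmetric. So $u$ is deleted in case (a), at a step with $\|y-x^*\|\le2r_0$. At the end $f(c')\le f(y)$, and \eqref{U1} gives $\|c'-x^*\|\le2\gamma r_0=R/(2d\gamma)$.

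By comparison of volumes, $X$ initially has at most $(3dR/r_0)^d\le e^{2d\lambda}$ points. Each inner step makes one comparison and deletes at least a fraction $p$ of $X$. Here $J=\lceil6d\lambda\rceil\le7d\lambda$, so $1/p\le105\,d\lambda V$. The number of steps is at most $1+2d\lambda/p\le211\,d^2\lambda^2V$. \qed
\end{proof}

\begin{corollary}\label{cor:upper}
Algorithm \ref{alg1} makes at most $211\,d^2\lambda V(\lambda+2\ln(R/\varepsilon))$ comparisons. In particular, the upper bound of Theorem \ref{main} holds.
\end{corollary}

\begin{proof}
Since $\ln(2d\gamma)\ge\lambda/2$, there are at most $1+2\ln(R/\varepsilon)/\lambda$ outer iterations. For Theorem \ref{main}, use \eqref{euclid}, the bound $\lambda\le\ln(R/\varepsilon)$, and two values per comparison. \qed
\end{proof}

\noindent\textbf{Remark.} In the setting \eqref{euclid}, all queries lie within $13dR$ of the starting point, whatever the answers are. Indeed, the balls of Lemma \ref{heavy} meet $B(c,R)$, so their centers and the points $m\pm\theta z$ between them are within $9dR$ of $c$. In each outer iteration $c$ moves by at most $2R$, and $R$ is at least halved.

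\subsection{Lower bound}

Again we use a general form. Let $\phi\le\Phi$ be squares of norms, and consider the functions with $x^*\in B(x_0,R)$ and
\begin{equation}\label{class}
\phi(x-x^*)\le f(x)-f(x^*)\le\Phi(x-x^*).
\end{equation}
We need a single function $Q$ that is a valid answer for most minimizers. Precisely, let $Q$ be continuous with $q_0=\inf Q>0$, and let $\Theta$ be an invertible linear map. Let $|\cdot|_+$ and $|\cdot|_-$ be norms bounded by $\Lambda\|\cdot\|$, where $\Lambda\ge1$, whose unit balls have volume at most $\omega/V$. Assume that
\begin{equation}\label{hide}
\|v\|\le1,\quad |v-\Theta x|_+\ge1,\quad |v+\Theta x|_-\ge1
\ \Longrightarrow\ \phi(x-v)\le Q(x)\le\Phi(x-v).
\end{equation}
An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree near $x$. Values and derivatives are examples.

\begin{theorem}\label{lower}
Assume \eqref{hide}. Put $\eta=1/(16d\Lambda)$ and $n=\lfloor V/12\rfloor$, and let $T\ge1$ be an integer. A randomized method with a local oracle needs at least $nT/2$ calls to find, with probability $2/3$ for every function in \eqref{class}, a point $x$ with
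\begin{equation}\label{goal}
\Phi(x-x^*)<q_0R^2\eta^{2(T-1)} .
\end{equation}
If $Q$ is smooth, the hard functions are smooth away from $x^*$.
\end{theorem}

\begin{proof}
\emph{The random function.} Let $v_0,v_1,\dots$ be independent and uniform in $B(0,1-\eta)$. Put $r_k=R\eta^k$, $c_0=x_0$ and $c_{k+1}=c_k+r_kv_k$. The balls $B(c_k,r_k)$ are nested, and $x^*$ is their common point. With $x^{(k)}=(x-c_k)/r_k$, define $Q_k(x)=r_k^2Q(x^{(k)})$ and
\[
Z_k=\Big\{x:\ \min\big(|v_k-\Theta x^{(k)}|_+,\,|v_k+\Theta x^{(k)}|_-\big)\le1+\frac1{8d}\Big\}.
\]
For every point $x$ determined by $v_0,\dots,v_{k-1}$,
\begin{equation}\label{prob}
\PP(x\in Z_k\mid v_0,\dots,v_{k-1})\le\frac{2\,(1+1/(8d))^d}{(1-\eta)^d\,V}\le\frac3V .
\end{equation}
Fix smooth functions $\psi_\pm:\R^d\to[0,1]$ that equal $1$ where $|\cdot|_\pm\le1+1/(16d)$ and vanish where $|\cdot|_\pm\ge1+1/(8d)$. Put
\[
\chi_k(x)=1-\big(1-\psi_+(v_k-\Theta x^{(k)})\big)\big(1-\psi_-(v_k+\Theta x^{(k)})\big).
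\]
Then $\chi_k=0$ outside $Z_k$. The vector $v=(x^*-c_k)/r_k$ satisfies $\|v\|\le1$ and $|v-v_k|_\pm\le\Lambda\eta=1/(16d)$. So \eqref{hide} gives
\begin{equation}\label{valid}
\chi_k(x)<1\ \Longrightarrow\ \phi(x-x^*)\le Q_k(x)\le\Phi(x-x^*).
\end{equation}
Define
\[
f=\sum_{k\ge0}\chi_0\cdots\chi_{k-1}(1-\chi_k)\,Q_k .
\]
The sets $Z_k$ are compact and shrink to $x^*$. Hence near any $x\neq x^*$ the sum is a finite convex combination of values that satisfy the bounds in \eqref{valid}. Since $Q_k>0$, \eqref{valid} also shows that $\chi_k(x^*)=1$ for all $k$, so $f(x^*)=0$. Thus $f$ satisfies \eqref{class} and has the stated smoothness.

\emph{Counting calls.} Fix the random seed of the method. Let $x_1,x_2,\dots$ be its queries, followed by its output repeated forever. Put $\tau_{-1}=1$ and $\tau_k=\min\{t\ge\tau_{k-1}:\ x_t\in Z_k\}$, with $\min\emptyset=\infty$. Every $x_t$ with $t<\tau_k$ lies outside $Z_0\cap\dots\cap Z_k$.

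Let $f_k$ be obtained from $f$ by replacing $\chi_k$ with $0$. It depends only on $v_0,\dots,v_{k-1}$, and it equals $f$ outside the closed set $Z_0\cap\dots\cap Z_k$. So the runs on $f$ and $f_k$ make the same queries up to and including time $\tau_k$. In particular, $\tau_{k-1}$ is determined by $v_0,\dots,v_{k-1}$.

Call level $k$ \emph{fast} if $\tau_{k-1}<\infty$ and $\tau_k<\tau_{k-1}+n$. This requires that one of $n$ specified queries of the run on $f_k$ lies in $Z_k$. By \eqref{prob}, its probability given $v_0,\dots,v_{k-1}$ is at most $3n/V\le1/4$. By Markov's inequality, with probability at least $1/2$ at most half of the levels $0,\dots,T-1$ are fast, and then $\tau_{T-1}\ge1+nT/2$.

If $x\notin Z_k$, then \eqref{valid} gives $\Phi(x-x^*)\ge q_0r_k^2$. So no $x_t$ with $t<\tau_{T-1}$ satisfies \eqref{goal}. A method with fewer than $nT/2$ calls therefore succeeds with probability at most $1/2$, on average over $f$ and the seed. \qed
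\end{proof}

\begin{corollary}\label{cor:lower}
The lower bound of Theorem \ref{main} holds. It also holds on every cube that contains $B(x_0,R)$.
\end{corollary}

\begin{proof}
Take $\phi=\frac\mu2\|\cdot\|^2$, $\Phi=\frac L2\|\cdot\|^2$ and
\begin{equation}\label{Q}
Q(x)=\frac H2\big(\|x\|^2+1\big),\qquad H=\mu(1+\theta)=L(1-\theta).
\end{equation}
For both choices of sign we have the identity
\begin{equation}\label{ident}
\|v\mp\theta x\|^2=\pm\theta\big(\|v-x\|^2-(1\mp\theta)\|x\|^2\big)+(1\mp\theta)\|v\|^2 .
\end{equation}
Let $\|v\|\le1$. If $Q(x)>\Phi(x-v)$, then $\|v-x\|^2-(1-\theta)\|x\|^2<1-\theta$, and \eqref{ident} gives $\|v-\theta x\|^2<1-\theta^2$. If $Q(x)<\phi(x-v)$, then $\|v-x\|^2-(1+\theta)\|x\|^2>1+\theta$, and \eqref{ident} gives $\|v+\theta x\|^2<1-\theta^2$. Thus \eqref{hide} holds with $\Theta=\theta I$, $|\cdot|_\pm=\Gamma\|\cdot\|$, $\Lambda=\Gamma$ and $V=\Gamma^d$.

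Since $\eta^2<1/(2\Gamma^2)\le1-\theta$, every point within $R\eta^T$ of $x^*$ satisfies \eqref{goal}. Take $T=\lfloor\ln(R/\varepsilon)/\ln(16d\Gamma)\rfloor$. As $\Gamma\le\gamma$, we have $T\ge1$ and $T\ge\ln(R/\varepsilon)/(4\lambda)$. Finally, $n\ge\Gamma^d/24$. Restricting $f$ to a cube does not help the method. \qed
\end{proof}

\noindent\textbf{Remark.} The bound also applies to the limiting rate on a single function. Let the method run forever. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely at most half of the first $T$ levels are fast for all large $T$. So for each method there is one ``good'' $f$ on which, almost surely, the number of calls before a query comes within $\varepsilon$ of $x^*$ obeys the lower bound of Theorem \ref{main} for all small $\varepsilon$.

\section{Very ``good'' functions and the cube}\label{sec:cube}

Algorithm \ref{alg1} may query outside a cube $C$. We first give a method that stays inside and loses a constant factor in the exponent. We then use it to start Algorithm \ref{alg1}.

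\subsection{Theoretical analysis}

\begin{theorem}\label{cube}
There is an absolute constant $K$ with the following property. Given $c\in C$ and $R\ge\|c-x^*\|$, a deterministic method finds $c'\in C$ with $\|c'-x^*\|\le R/2$ from at most $Kd\,\Gamma^{Kd}$ values of $f$ in $C$.
\end{theorem}

\begin{proof}
Rescale so that $R=1$, and put $t=\max(128\,\theta,\,4/\sqrt d)$. Suppose first that $t>1/4$. Take a maximal $1/(2\gamma)$-separated subset of $C\cap B(c,1)$ and return its best point, which is within $1/2$ of $x^*$ by \eqref{U1}. The cost is at most $(1+4\gamma)^d\le(10\Gamma)^d$. This has the required form, because $\theta>1/512$ or $d<256$. From now on, $t\le1/4$.

\emph{Linear measurements.} Put $w_i=u_i-l_i$ and
\[
D=\{g:\ \|g\|\le1,\ |g_i|\le w_i/2\text{ for all }i\}.
\]
Every $g\in D$ equals $a-b$ for some $a,b\in C\cap B(c,1)$. Indeed, in each coordinate one of the choices $(a_i,b_i)=(c_i+g_i,c_i)$ and $(a_i,b_i)=(c_i,c_i-g_i)$ is feasible. Both points are within distance $2$ of $x^*$. With $M=(L+\mu)/2$, condition \eqref{good} gives
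\begin{equation}\label{meas}
\Big|\frac{f(a)-f(b)}M-\Big\langle g,\frac{a+b}2-x^*\Big\rangle\Big|\le4\theta .
\end{equation}
We make this measurement for all $g$ in a finite set $E\subset D$. We return any $c'\in C\cap B(c,1)$ that satisfies all the inequalities \eqref{meas} in place of $x^*$. Then $z=c'-x^*$ has $|\langle g,z\rangle|\le8\theta$ for $g\in E$. It suffices to choose $E$ so that it meets the half-space $\{g:\langle g,z\rangle>8\theta\}$ whenever
\begin{equation}\label{badz}
1/2\le\|z\|\le2,\qquad|z_i|\le w_i\ \text{ for all }i .
\end{equation}

\emph{Choice of $E$.} Let $h=1/(16\sqrt d)$ and $G\sim N(0,h^2I)$. Let $g_i$ be $G_i$ clipped to $[-w_i/2,w_i/2]$. Fix $z$ as in \eqref{badz} and consider the event
\[
\mathcal E=\{\|g\|\le1,\ \langle g,z\rangle>t/16\}.
\]
We first estimate its probability under the shifted law $G\sim N(tz,h^2I)$.

The mean of $g_i$ is an odd nondecreasing function of the shift $s$ in that coordinate. Its derivative is the probability that no clipping occurs. If $w_i\ge4h$, this is at least $2/3$ for $|s|\le w_i/4$, a range that contains $tz_i$. The coordinates with $w_i<4h$ contribute at most $16h^2d=1/16$ to $\|z\|^2$. Hence
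\[
\EE\langle g,z\rangle\ge\frac23\,t\cdot\frac3{16}=\frac t8,\qquad
\operatorname{Var}\langle g,z\rangle\le h^2\|z\|^2\le\frac1{64d}.
\]
By Chebyshev's inequality, $\PP(\langle g,z\rangle\le t/16)\le4/(dt^2)\le1/4$. Also $\PP(\|g\|>1)\le\PP(\|G-tz\|>1/2)\le1/64$. So the shifted probability of $\mathcal E$ is at least $1/2$.

The likelihood ratio has second moment $\exp(t^2\|z\|^2/h^2)$ under the centered law. By the Cauchy--Schwarz inequality, the centered probability of $\mathcal E$ is at least $p=\frac14\exp(-1024\,dt^2)$.

Replace $g$ by $0$ when $\|g\|>1$. This gives a law on $D$, independent of $z$, under which each required half-space has mass at least $p$. By the $\varepsilon$-net theorem \cite{BEHW}, $O((d/p)\ln(1/p))$ independent samples from any law on $\R^d$ meet all half-spaces of mass at least $p$, with probability at least $1/2$. Fix such a sample as $E$. The bound on its size follows from $dt^2\le16+128^2d\theta^2$ and $e^{\theta^2}\le\Gamma^2$. \qed
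\end{proof}

\begin{corollary}
If $d\ge2$ and $\theta\le d^{-1/2}$, then $O(d)$ values per halving suffice on a cube. If $L/\mu$ depends on $d$, a complexity of $d^{O(1)}\ln(R/\varepsilon)$ is possible, on a cube or on $\R^d$, if and only if $L/\mu=1+O(\sqrt{\ln d/d})$.
\end{corollary}

\begin{proof}
In the first case $\Gamma^d\le(1-1/d)^{-d/2}\le2$. By Theorem \ref{cube} and Corollaries \ref{cor:upper} and \ref{cor:lower}, polynomial cost is equivalent to $(1-\theta^2)^{-d/2}\le d^{O(1)}$, that is, to $\theta^2=O(\ln d/d)$. \qed
\end{proof}

\begin{corollary}\label{cor:cube}
Let $R$ be the diameter of $C$, and let $\rho$ be the smallest nonzero number among $x_i^*-l_i$ and $u_i-x_i^*$. A deterministic method that queries only in $C$ and does not know $\rho$ reaches any accuracy $\varepsilon\le R$ after
\[
O\Big(d\,\Gamma^{Kd}\ln\frac{2dR}\rho+d^2\lambda\,\Gamma^d\Big(\lambda+\ln\frac R\varepsilon\Big)\Big)
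\]
calls. By the remark after Corollary \ref{cor:lower}, if $\Gamma^d\ge12$ the coefficient of $\ln(1/\varepsilon)$ is optimal up to a factor $O(d^2\lambda^2)$.
\end{corollary}

\begin{proof}
Iterate Theorem \ref{cube} to get points $c^k\in C$ within $R_k=2^{-k}R$ of $x^*$. Define a face $F_k$ of $C$ as follows. If $c^k_i$ is within $13dR_k$ of $l_i$ or $u_i$, fix coordinate $i$ at the nearer of them. Leave the other coordinates free.

For $k=0$, and whenever $F_k\ne F_{k-1}$, restart Algorithm \ref{alg1} in the affine hull of $F_k$, with radius $R_k$ and with the projection of $c^k$ as center. If $F_k$ is a vertex, take that vertex as the center and make no queries. By the remark after Corollary \ref{cor:upper}, all queries stay in $F_k$. Alternate calls between the two procedures, and report the current center of Algorithm \ref{alg1}.

Once $(13d+1)R_k<\rho$, the face $F_k$ is the smallest face that contains $x^*$. So the last restart happens by then, in this face, from a ball that contains $x^*$. The restriction of $f$ to the face is ``good'' in dimension at most $d$, and Corollary \ref{cor:upper} applies. \qed
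\end{proof}

\section{Another view of ``good'' functions}\label{sec:other}

Condition \eqref{good} says that $f$ reports a squared distance to $x^*$ up to a bounded factor. We now change the way in which distance is measured, and then the way in which queries are paid for. The domain is $\R^d$. By the \emph{cost} of a class we mean the number of calls divided by $\ln(1/\varepsilon)$ as $\varepsilon\to0$. Upper bounds refer to the upper limit and lower bounds to the lower limit. The norms used to measure $R$ and $\varepsilon$ do not affect these bounds.

\subsection{Two quadratic forms}

\begin{theorem}\label{quad}
In \eqref{class}, let $\phi(u)=\frac12u^TA_1u$ and $\Phi(u)=\frac12u^TA_2u$, with known matrices $0\prec A_1\prec A_2$. Let $\kappa$ be the largest eigenvalue of $A_1^{-1}A_2$, and put
\[
\Delta=\frac{\det\big((A_1+A_2)/2\big)}{\sqrt{\det A_1\det A_2}} .
\]
The cost is $O(d^2\ln(2d\kappa)\,\Delta)$ and $\Omega(\lfloor\sqrt\Delta/12\rfloor/\ln(2d\kappa))$. In particular, it is polynomial in $d$ if and only if $\Delta$ is.
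\end{theorem}

\begin{proof}
After a linear change of variables, both matrices are diagonal, with entries $\mu_i<L_i$. Put $\theta_i=(L_i-\mu_i)/(L_i+\mu_i)$ and $\Theta=\operatorname{diag}(\theta_i)$. Then $\Delta=\prod_i(1-\theta_i^2)^{-1/2}\ge\sqrt\kappa/2$, so the last claim follows from the two bounds.

\emph{Upper bound.} Replace $L_i$ by $L_i+\mu_i/d$ and update $\theta_i$. This enlarges the class and multiplies $\Delta$ by at most $\sqrt e$. Use the norms
\[
\|u\|^2=\sum_i(L_i-\mu_i)u_i^2,\qquad|u|^2=\sum_i(L_i-\mu_i)(1-\theta_i^2)u_i^2 .
\]
Summing the one-dimensional identities \eqref{apol} gives \eqref{U2}, with $V\le\sqrt e\,\Delta$. Since $L_i-\mu_i\le\kappa\mu_i$ and $L_i\le(d+1)(L_i-\mu_i)$, condition \eqref{U1} holds with $\gamma=\sqrt{\kappa(d+1)}$. Apply Corollary \ref{cor:upper}.

\emph{Lower bound.} Return to the original $\theta_i$, and rescale the coordinates so that
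\[
\phi(u)=\sum_i\frac{\theta_iu_i^2}{1+\theta_i},\qquad\Phi(u)=\sum_i\frac{\theta_iu_i^2}{1-\theta_i}.
\]
Let $\|\cdot\|$ be Euclidean. Define $b\in(0,1)$ by $\big(\frac{1+b}{1-b}\big)^d=\prod_i\frac{1+\theta_i}{1-\theta_i}$, and put
\[
Q(x)=b+\sum_i\theta_ix_i^2,\qquad|u|_\pm^2=\sum_i\frac{u_i^2}{(1\mp\theta_i)(1\pm b)} .
\]
Divide the one-dimensional identities \eqref{ident} by $1\mp\theta_i$ and sum. This gives
\begin{align*}
(1+b)\,|v-\Theta x|_+^2&=\Phi(x-v)-Q(x)+\|v\|^2+b,\\
(1-b)\,|v+\Theta x|_-^2&=Q(x)-\phi(x-v)+\|v\|^2-b,
\end{align*}
and \eqref{hide} follows. By the choice of $b$, the unit balls of $|\cdot|_+$ and $|\cdot|_-$ have equal volume. The product of these volumes is $\omega^2(1-b^2)^{d/2}/\Delta$, so we may take $V=\sqrt\Delta$. Since $1-b\ge1-\max_i\theta_i\ge1/\kappa$, we may take $\Lambda=\sqrt\kappa$. Apply Theorem \ref{lower}. \qed
\end{proof}

\subsection{Other norms}

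\begin{theorem}\label{norms}
Fix $\gamma=\sqrt{L/\mu}$, and let the norm in \eqref{good} be arbitrary and known. The following hold up to factors polynomial in $d$, with constants depending on $\gamma$.
\begin{enumerate}
\item[(i)] The cost is at most $\big(\frac{\gamma+1}2\big)^d$. If $\gamma>3$ and $d$ is large, it is at least $\big(\frac{\gamma-1}2\big)^d$.
\item[(ii)] For the max-norm, the cost is $O(d)$ if $\gamma<3$. If $\gamma>3$ is not an odd integer and $d$ is large, it is $\big\lceil\frac{\gamma-1}2\big\rceil^d$.
\end{enumerate}
\end{theorem}

The max-norm thus approaches both bases in (i), as $\gamma$ approaches an odd integer from either side. At $L/\mu=9$ its cost jumps from linear in $d$ to $2^d$.

\begin{proof}
(i) If $s=\|x^*-(m+z)\|<2\|z\|/(\gamma+1)$, then $\|x^*-(m-z)\|\ge2\|z\|-s>\gamma s$. So \eqref{U2} holds with $\Theta=I$ and $|z|=2\|z\|/(\gamma+1)$, and Corollary \ref{cor:upper} applies.

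For the lower bound take $Q(x)=\frac\mu2(\|x\|+1)^2$, $\Theta=I$, $\Lambda=(\gamma-1)/2$ and $|\cdot|_\pm=\Lambda\|\cdot\|$. If $\|v\|\le1$ and $s=\|x-v\|\ge1/\Lambda$, then $s\le\|x\|+1\le s+2\le\gamma s$. This proves \eqref{hide} with $V=\Lambda^d$.

(ii) Put $q=\lceil(\gamma-1)/2\rceil$, so that $2q-1<\gamma<2q+1$. For $\gamma>3$, use the data of the lower bound in (i), but draw $v_k$ uniformly from the regular grid of $q^d$ points in $[-1+\eta,1-\eta]^d$ with spacing $2(1-\eta)/(q-1)$. The event $x\in Z_k$ confines $v_k$ to two cubes of side $2(1+1/(8d))/\Lambda$. Since $\Lambda>q-1$, this side is less than the spacing for large $d$. So \eqref{prob} holds with $V=q^d$, and the rest of the proof of Theorem \ref{lower} is unchanged.

For the upper bound, fix $\tau\in(0,1/q)$ with $2q(1-\tau)+1>\gamma$. Keep a box that contains $x^*$, and normalize it so that its longest edge is $[-1,1]$ in the first coordinate. Cover the cross-section by $q^{d-1}$ cubes of side $2/q$ with centers $z_j$, and query all points $(\pm(1-\tau+1/q),z_j)$. If $x_1^*\ge1-\tau$, some point with the plus sign is within $1/q$ of $x^*$. All points with the minus sign are then at distance at least $2-2\tau+1/q>\gamma/q$, so a best point has the plus sign. By symmetry, we may always cut off the slab of width $\tau$ on the side opposite to a best point. After $O(d/\tau)$ cuts the longest edge is halved. \qed
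\end{proof}

\subsection{Search with distance predictions}

In the model of \cite{CG}, a searcher starts at $0$ and moves in Euclidean space towards an unknown target $x^*$. At every visited point $x$ it receives a prediction $P(x)$ with $\|x-x^*\|\le P(x)\le\gamma\|x-x^*\|$. The competitive ratio is the worst ratio of the path length to $\|x^*\|$. We take $\gamma>1$ to be known, and $\Gamma=(\gamma+1/\gamma)/2$ as before.

\begin{corollary}\label{cor:path}
The best competitive ratio of a deterministic searcher is at least $(\Gamma^d/(2e)-1)/(d\Gamma)$ and at most $O(\gamma d^3\lambda^2\,\Gamma^d)$.
\end{corollary}

\begin{proof}
The function $f=P^2$ is ``good'' with $\mu=2$ and $L=2\gamma^2$. Run Algorithm \ref{alg1} forever from $R=P(0)\le\gamma\|x^*\|$, visiting its queries in order. An outer iteration with radius $R'$ visits $O(d^2\lambda^2\Gamma^d)$ points within $9dR'$ of its center. The radii decrease geometrically, so the path converges to $x^*$ and has length $O(d^3\lambda^2\Gamma^dR)$.

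For the lower bound, answer $P=\sqrt Q$ with $Q$ from \eqref{Q}, and follow the searcher for length $s$. This path stays within $1/(d\Gamma)$ of a set of at most $d\Gamma s+1$ points. So the set of $v$ with $\|v\pm\theta x\|<1/\Gamma$, for some sign and some $x$ on the path, has volume at most $2e(d\Gamma s+1)\Gamma^{-d}\omega$. If this is less than $\omega$, then by \eqref{hide} some target $v$ with $\|v\|\le1$ agrees with all the predictions. It has not been reached, because $Q>0$. \qed
\end{proof}

\section{Conclusion}

For functions between two parabolas, each additional dimension multiplies the cost of linear convergence by the ratio of the arithmetic and geometric means of the curvatures. Randomization, exact values and derivatives save at most a polynomial factor over deterministic comparisons.

Three questions remain open. We do not know whether the base $\Gamma$ can be reached in running time as well as in oracle calls. On a cube, the start-up cost in Corollary \ref{cor:cube} is determined only up to the constant $K$ in the exponent. For two quadratic forms that are not proportional, Theorem \ref{quad} determines the exponent only up to a factor of two.

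\end{document}
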